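# Exact Limits of Low-Dimensional Contrastive Learning via a Shared-State Data Processing Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive encoder usually has fewer output dimensions than the data has latent factors, while identifiability theory usually assumes that all relevant factors fit. We determine the global optimum of the population InfoNCE objective when they do not. The data is an unknown injective function of $k$ Gaussian factors, with view correlations $\rho_1\ge\dots\ge\rho_k>0$, and of an independent remainder with an arbitrary law. Both views share a nonlinear encoder into $\mathbb R^k$, and the softmax has a learned bias. We prove that a linear function of the $k$ factors is globally optimal *if and only if* no feature of the remainder has view correlation above $\rho_k$. For Gaussian latents, canonical correlation analysis is therefore optimal among all shared nonlinear encoders, for every spectrum and every embedding dimension. The main tool is a data processing inequality for a channel whose random state is shared by the two views. We also prove a dimension-free stability bound. It implies that at low temperature, optimizers of the usual bias-free cosine loss recover the $k$ factors linearly, with relative squared error $O(1/k)$. Finally, we show that the sharing of the encoder cannot be dropped.

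## 1 Introduction

Contrastive learning trains an encoder to score two views of one object above two unrelated samples [1, 2]. Its theory has two regimes. In the *complete* regime, the embedding has room for every factor that the views share, and the optimal score is the log-density ratio. In the *undercomplete* regime, the density ratio cannot be represented and the encoder must give something up.

This paper studies the undercomplete regime. A nonlinear encoder has several options there. It can keep the most predictable factors and discard the rest. It can pack many factors into few coordinates, for example by discretizing one factor and storing others in the gaps. It can also spend several coordinates on polynomials of one factor, as spectral methods do. This raises two questions:

1. What is the largest value of the InfoNCE objective over all $k$-dimensional encoders?
2. Which encoders attain it, and do they still represent latent factors linearly?

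We answer both exactly when the $k$ leading factors are Gaussian and independent of the rest. The discarded factors may be non-Gaussian, infinite in number, and as predictable as the weakest retained factor.

The proof compares different data distributions. We show that raising the correlation of one Gaussian factor increases the optimal value, in a dual form, by at most the added mutual information. This reduces every spectrum to a flat one, where a covariance inequality is tight.

### 1.1 Prior works

#### 1.1.1 Prior Works on Optimal Contrastive Representations

Wang and Isola [3] derived the limit of InfoNCE with infinitely many negatives. Zimmermann et al. [4] proved linear identifiability when the embedding space matches the latent space, and Rusak et al. [5] treated anisotropic views with a modified loss. Von Kügelgen et al. [6] identified perfectly invariant content up to a nonlinear bijection. Klindt, LeCun and Balestriero [7] proved linear identifiability for LeJEPA with Gaussian latents. Their theory takes the two dimensions equal, and they examine a mismatch experimentally. Competition between factors has been observed empirically as feature suppression [8].

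Undercomplete optima are known when the loss or the encoder is simplified. The spectral contrastive loss selects the leading eigenfunctions of the transition operator [9]. These include harmonics of strong factors, as in slow feature analysis [10]. The work closest to our question is that of Baptista, Stuart and Tran [11], who solve Gaussian low-rank problems over *linear* encoders. Torralba and Weiss [12] optimize a final linear layer under a simplified loss.

For nonlinear encoders and the softmax loss, Li et al. [13] bound the approximation error from above by an eigenvalue tail. Betser et al. [14] bound alignment by maximal correlation, and derive asymptotic Gaussianity under further assumptions. To our knowledge, the literature leaves the nonlinear optimum open even for Gaussian latents with a general spectrum.

#### 1.1.2 Prior Works on Couplings and Data Processing

The link between contrastive losses and entropic optimal transport is developed in [15]. Zou, Chen, Özgür and Wang [16] proved a Gaussian extremal inequality for self-couplings under an information constraint. Lemma 2.3 is a penalized form of their inequality, and it handles flat spectra. Product channels with one common random state, and divergences conditioned on that state, are studied by Rahmani, Yassaee and Aref [17]. Section 3 uses a channel of this form.

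### 1.2 Main Contributions

- We prove a comparison inequality for the value of $k$-dimensional embeddings under a change of one Gaussian correlation (Theorem 3.3).
- We give a necessary and sufficient condition for the linear encoder to be globally optimal (Theorem 4.1). For Gaussian latents the optimum is $-\frac12\sum_{j\le k}\log(1-\rho_j^2)$, with no gap or weak-signal assumption (Corollary 4.2).
- Under a gap, we prove uniqueness and stability, with constants independent of both dimensions (Theorem 4.3).
- We deduce approximate linear recovery for the bias-free cosine loss of SimCLR (Theorem 4.4).
- We show that two separate encoders can exceed the limit, already in dimension two (Proposition 8.1).

### 1.3 Paper Structure

Section 2 collects preliminaries, and Section 3 proves the comparison inequality. Section 4 formulates the learning problem and states the results. Sections 5–7 prove them. Section 8 treats separate encoders, and Section 9 concludes. Appendix A proves the auxiliary lemmas.

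### 1.4 Notations

Logarithms are natural and all spaces are standard Borel. We write $\gamma_m$ for the standard Gaussian law on $\mathbb R^m$, $D(\cdot\|\cdot)$ for relative entropy, and $a\vee b$ for a maximum. The Euclidean norm is $|\cdot|$, and $\|f\|^2=\mathbb E|f|^2$. The variance of a vector is the trace of its covariance. For $|r|<1$ and $s\ge0$, set

$$\phi(r)=-\tfrac12\log(1-r^2),\qquad \beta(r)=\phi'(r)=\frac r{1-r^2},\qquad \psi(s)=\sup_{|r|<1}\{sr-\phi(r)\},$$

with $\phi(1)=\infty$. The function $\psi$ is nondecreasing, $\psi(0)=0$, and $\psi'$ is the inverse of $\beta$.

## 2 Preliminaries

### 2.1 Gaussian Pairs

Let $G_\rho$ be the law of standard Gaussian vectors $(Z,Z')$ whose coordinate pairs are independent and jointly Gaussian, with correlations $\rho_j$. Its density with respect to the product of the marginals is the Mehler kernel:

$$\log\mathsf m_\rho(z,z')=\sum_j\Big[\phi(\rho_j)+\beta(\rho_j)\Big(z_jz_j'-\rho_j\frac{z_j^2+z_j'^2}{2}\Big)\Big].\tag{1}$$

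The orthonormal Hermite polynomials satisfy $\mathbb E[h_\alpha(Z)h_{\alpha'}(Z')]=\rho^\alpha\mathbf 1\{\alpha=\alpha'\}$, where $\rho^\alpha=\prod_j\rho_j^{\alpha_j}$. For $a,c\ge0$ with $a+c\le1$, and $\xi\sim\gamma_1$, the addition formula reads

$$\mathbb E_\xi\,h_n\big(\sqrt a\,z+\sqrt c\,u+\sqrt{1-a-c}\,\xi\big)=\sum_{l=0}^n\sqrt{\tbinom nl a^lc^{n-l}}\;h_l(z)h_{n-l}(u).\tag{2}$$

### 2.2 Self-Couplings

**Definition 2.1.** A *self-coupling* of $\mu$ is a law $\pi$ of $(X,X')$ with both marginals equal to $\mu$. Its information is $I(\pi)=D(\pi\|\mu\otimes\mu)$. For $f\in L^2(\mu;\mathbb R^m)$, define

$$\mathsf A_\pi(f)=\mathbb E_\pi\langle f(X),f(X')\rangle,\qquad \mathsf S(f)=\sup_\pi\{\mathsf A_\pi(f)-I(\pi)\}.$$

A *conditional self-coupling* is a law $\Pi$ of $(U,X,X')$ under which $(U,X)$ and $(U,X')$ both have law $\gamma_l\otimes\mu$. Its information is $I(\Pi)=D(\Pi\|\gamma_l\otimes\mu\otimes\mu)$.

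We have $0\le\mathsf S(f)\le\|f\|^2$. Centering $f$ lowers both $\mathsf A_\pi(f)$ and $\mathsf S(f)$ by $|\mathbb Ef|^2$. Moreover,

$$|\mathsf A_\pi(f)-\mathsf A_\pi(g)|\le\|f-g\|\,(\|f\|+\|g\|),\tag{3}$$

so $\mathsf S$ is continuous on $L^2$.

**Lemma 2.2.** *Let $F\in L^2(\gamma_l\otimes\mu;\mathbb R^m)$ and $F_u=F(u,\cdot)$. Then*

$$\sup_\Pi\big\{\mathbb E_\Pi\langle F_U(X),F_U(X')\rangle-I(\Pi)\big\}\ge\mathbb E\,\mathsf S(F_U).$$

**Lemma 2.3** (Gaussian extremality; see [16]). *If $f$ is centered with covariance $\boldsymbol\Sigma$, then $\mathsf S(f)\ge\operatorname{tr}\psi(\boldsymbol\Sigma)$.*

Both lemmas are proved in Appendix A.

### 2.3 A Trace Identity

Let $\mathbf K\succeq0$ and $\mathbf T$ be symmetric matrices with $\|\mathbf T\|_{\rm op}<1$. Expanding in orthonormal eigenpairs $(s_i,v_i)$ of $\mathbf K$ and $(r_j,w_j)$ of $\mathbf T$ gives

$$\operatorname{tr}\psi(\mathbf K)-\operatorname{tr}(\mathbf{KT})+\operatorname{tr}\phi(\mathbf T)=\sum_{i,j}\langle v_i,w_j\rangle^2\big[\psi(s_i)-s_ir_j+\phi(r_j)\big]\ge0.\tag{4}$$

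**Lemma 2.4.** *For $s\ge0$ and $0<r<1$,*

$$\psi(s)-sr+\phi(r)\ge\frac{r(1-r)}{16}\big(\sqrt s-\sqrt{\beta(r)}\big)^2.$$

The proof is in Appendix A.3.

## 3 A Shared-State Data Processing Inequality

**Definition 3.1.** The *$k$-dimensional capacity* of a self-coupling $P$ of $\mu$ is

$$\mathsf C_k(P)=\sup_{f\in L^2(\mu;\mathbb R^k)}\{\mathsf A_P(f)-\mathsf S(f)\}.$$

Lemma 5.1 shows that $\mathsf C_k(P)$ bounds the InfoNCE objective. Lemma 2.3 alone does not determine it.

**Example.** Take $P=G_\rho$ with $\rho=(0.9,0.5,0.4)$, and $k=2$. For encoders of the form $(c_1z_1,c_2h_2(z_1))$, Lemma 2.3 only gives the bound $\phi(0.9)+\phi(0.81)$. It sees two uncorrelated features and cannot detect that one is a function of the other. We will show that $\mathsf C_2(P)=\phi(0.9)+\phi(0.5)$.

In this section $X=(Z,W)$ has law $\mu=\gamma_1\otimes\nu$, with $\nu$ arbitrary. Fix $a,c\ge0$ with $a+c\le1$ and $c<1$. Given $(U,X,X')$, draw independent $\xi,\xi'\sim\gamma_1$ and output

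$$\begin{aligned}Y&=\big(\sqrt a\,Z+\sqrt c\,U+\sqrt{1-a-c}\,\xi,\ W\big),\\ Y'&=\big(\sqrt a\,Z'+\sqrt c\,U+\sqrt{1-a-c}\,\xi',\ W'\big).\end{aligned}\tag{5}$$

The two views share the state $U$, and the noises are private.

**Lemma 3.2.** *Let $\Pi$ be a conditional self-coupling with $I(\Pi)<\infty$, and let $r=\mathbb E_\Pi[ZZ']$. The output law $\pi$ of (5) is a self-coupling of $\mu$, and*

$$I(\pi)-\phi(ar+c)\le I(\Pi)-\phi(r).$$

*Proof.* The variables $U,Z,W,\xi$ are independent, so $Y\sim\mu$. The same holds for $Y'$. The first coordinates of $Y$ and $Y'$ have correlation $ar+c$. Finite information forces $|r|<1$, and hence $|ar+c|<1$.

Let $\Gamma_r$ be the law under which $(Z,Z')\sim G_r$, while $W$ and $W'$ are independent of this pair and of each other. By (1),

$$D(\Pi\|\gamma_1\otimes\Gamma_r)=I(\Pi)-\phi(r),\qquad D(\pi\|\Gamma_{ar+c})=I(\pi)-\phi(ar+c).$$

The channel sends $\gamma_1\otimes\Gamma_r$ to $\Gamma_{ar+c}$. Data processing for relative entropy gives the claim. ∎

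Fix any self-coupling $P_{WW'}$ of $\nu$. Let $P_p$ be the law under which $(Z,Z')\sim G_p$ is independent of $(W,W')\sim P_{WW'}$.

**Theorem 3.3** (Comparison inequality). *For every $k$ and $0\le q<p<1$,*

$$\mathsf C_k(P_p)\le\mathsf C_k(P_q)+\phi(p)-\phi(q).$$

Lemma 3.2 charges exactly $\phi(p)-\phi(q)$ when $r=q$ and $aq+c=p$. However, a nearly optimal coupling need not have correlation $q$. We vary the amount of private noise until it does, or until the charge is smaller.

*Proof.* Assume $\mathsf C_k(P_q)<\infty$, and fix $f\in L^2(\mu;\mathbb R^k)$ and $\varepsilon>0$.

*Step 1: a family of channels.* Put $\bar a=(1-p)/(1-q)$. For $a\in[0,\bar a]$, set $c=p-aq$. Then $0\le c<1$ and $a+c\le1$, and (5) sends $\gamma_1\otimes P_q$ to $P_p$. Define

$$f_{a,u}(z,w)=\mathbb E_\xi\,f\big(\sqrt a\,z+\sqrt c\,u+\sqrt{1-a-c}\,\xi,\ w\big).$$

Each $f_{a,u}$ again takes values in $\mathbb R^k$. Since the private noises are independent, every input $\Pi$ and its output $\pi$ satisfy

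$$\mathsf A_\pi(f)=\mathbb E_\Pi\langle f_{a,U}(X),f_{a,U}(X')\rangle.\tag{6}$$

Let $\Psi_a(\Pi)$ be the right side of (6) minus $I(\Pi)$. This is concave in $\Pi$. It is also continuous in $a$ for each $\Pi$ of finite information. Indeed, $f\mapsto f_{a,\cdot}$ is a contraction into $L^2(\gamma_1\otimes\mu)$, and by (2) it depends continuously on $a$ for finite Hermite expansions.

Lemma 2.2, Definition 3.1, and (6) with input $\gamma_1\otimes P_q$ give

$$\sup_\Pi\Psi_a(\Pi)\ge\mathbb E\,\mathsf S(f_{a,U})\ge\mathbb E\,\mathsf A_{P_q}(f_{a,U})-\mathsf C_k(P_q)=\mathsf A_{P_p}(f)-\mathsf C_k(P_q).$$

Call $(a,\Pi)$ *good* if $\Psi_a(\Pi)>\mathsf A_{P_p}(f)-\mathsf C_k(P_q)-\varepsilon$. Every $a$ belongs to a good pair.

*Step 2: choosing the channel.* Write $r(\Pi)=\mathbb E_\Pi[ZZ']$. We claim that some good pair satisfies

$$\phi\big(a\,r(\Pi)+c\big)-\phi\big(r(\Pi)\big)\le\phi(p)-\phi(q).\tag{7}$$

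Let $\mathcal A_-$ be the set of $a$ belonging to a good pair with $r(\Pi)\le q$. Define $\mathcal A_+$ likewise with $r(\Pi)\ge q$. Both sets are relatively open, and they cover $[0,\bar a]$.

We have $0\in\mathcal A_-$. Indeed, $f_{0,u}$ does not depend on $z$. Replacing $Z,Z'$ by fresh independent Gaussians therefore makes $r=0$ without decreasing $\Psi_0$.

Suppose first that $\bar a\in\mathcal A_-$. At $\bar a$ we have $c=1-\bar a$, and

$$\phi(\bar ar+1-\bar a)-\phi(r)=-\frac12\log\Big(\bar a^2+\frac{2\bar a(1-\bar a)}{1+r}\Big).$$

This increases with $r$ and equals $\phi(p)-\phi(q)$ at $r=q$, so (7) holds.

Otherwise $\bar a\in\mathcal A_+$. By connectedness, some $a$ lies in both sets. A mixture of the two corresponding couplings has $r=q$, and it is good by concavity. Then (7) holds with equality.

*Step 3: conclusion.* Take a good pair satisfying (7), and let $\pi$ be its output. By (6) and Lemma 3.2,

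$$\mathsf S(f)\ge\mathsf A_\pi(f)-I(\pi)\ge\Psi_a(\Pi)-\phi(p)+\phi(q).$$

Thus $\mathsf A_{P_p}(f)-\mathsf S(f)\le\mathsf C_k(P_q)+\phi(p)-\phi(q)+\varepsilon$. Let $\varepsilon\to0$ and take the supremum over $f$. ∎

## 4 Application: Undercomplete Contrastive Learning

### 4.1 Problem Formulation

The two views have latents $X=(Z,N)$ and $X'=(Z',N')$, with joint law $P$ and common marginal $\mu=\gamma_k\otimes\nu$.

- The *leading factors* satisfy $(Z,Z')\sim G_\rho$, with $1>\rho_1\ge\dots\ge\rho_k>0$.
- The *remainder* $(N,N')$ is an arbitrary self-coupling of $\nu$, independent of $(Z,Z')$. Its mutual information may be infinite.

The largest view correlation of a feature of the remainder is

$$\lambda=\sup\big\{\mathbb E[h(N)h(N')]:\ \mathbb Eh(N)=0,\ \mathbb Eh(N)^2\le1\big\}\in[0,1].$$

The learner observes each view through the same unknown injective measurable map. Such a map has a measurable inverse on its range, so we may treat encoders as functions of the latents.

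The learner chooses an encoder $f\in L^2(\mu;\mathbb R^k)$ and a softmax bias $b\in L^1(\mu)$. With an independent negative $X^-\sim\mu$, the population InfoNCE objective is

$$\mathcal J(f,b)=\mathbb E\big[\langle f(X),f(X')\rangle+b(X')\big]-\mathbb E_X\log\mathbb E_{X^-}\,e^{\langle f(X),f(X^-)\rangle+b(X^-)}.\tag{8}$$

By Jensen's inequality it is well defined in $[-\infty,\infty)$. The choice $b=-|f|^2/2$ gives Euclidean-distance scores. The choice $b=0$ with $|f|^2\equiv1/\tau$ gives cosine similarity at temperature $\tau$.

Write $\beta_j=\beta(\rho_j)$ and $\mathbf B=\operatorname{diag}(\beta_j)$, and define

$$\Phi=\sum_{j=1}^k\phi(\rho_j),\qquad f^\star=\mathbf B^{1/2}z,\qquad b^\star=-\frac12\sum_{j=1}^k\rho_j\beta_jz_j^2,\qquad\theta=\rho_k(1-\rho_1).$$

### 4.2 The Exact Limit

**Theorem 4.1.** *Every pair $(f,b)$ satisfies*

$$\mathcal J(f,b)\le\mathsf C_k(P)\le\sum_{j=1}^k\phi(\rho_j\vee\lambda).\tag{9}$$

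*The pair $(f^\star,b^\star)$ has value $\Phi$. It is a global maximizer if and only if $\lambda\le\rho_k$.*

If the remainder is Gaussian with correlations $\rho_{k+1}\ge\dots\ge\rho_d\ge0$, its Hermite expansion gives $\lambda=\rho_{k+1}$. The condition then always holds.

**Corollary 4.2.** *Let $(X,X')\sim G_\rho$ in dimension $d$, with $1>\rho_1\ge\dots\ge\rho_d>0$. For every $k\le d$,*

$$\max_{f,b}\mathcal J(f,b)=-\frac12\sum_{j\le k}\log(1-\rho_j^2).$$

*The maximum is attained by the $k$ leading canonical variates, scaled by $\mathbf B^{1/2}$.*

The difference $I(X;X')-\mathcal J(f,b)$ is the expected relative entropy from $P_{X'|X}$ to the softmax model. Corollary 4.2 is thus an Eckart–Young theorem for this loss: the smallest error in dimension $k$ is $\sum_{j>k}\phi(\rho_j)$.

### 4.3 Identifiability

Measure the distance to the linear solution by

$$\operatorname{dist}^2(f)=\min_{v\in\mathbb R^k,\ \mathbf O\in O(k)}\|f-v-\mathbf Of^\star\|^2.$$

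**Theorem 4.3.** *If $\lambda<\rho_k$, then every pair $(f,b)$ satisfies*

$$\operatorname{dist}^2(f)\le\frac{261}{\theta^3}\cdot\frac{\Phi-\mathcal J(f,b)}{1-\lambda/\rho_k}.$$

*In particular, the optimal encoder is unique up to a Euclidean isometry.*

**Remark.** When $\rho_1^2>\rho_k>\lambda$, the spectral contrastive loss prefers the harmonic $h_2(z_1)$ to the factor $z_k$. The objective (8) keeps $z_k$ and uses no harmonic. It also discards the remainder completely, however much information the remainder carries.

### 4.4 The Cosine Loss

Let $\mathcal J^\star_\tau$ be the supremum of $\mathcal J(f,0)$ over encoders into $\mathbb R^k$ with $|f|^2\equiv1/\tau$.

**Theorem 4.4.** *Let $k\ge2$, $\lambda<\rho_k$ and $0<\tau\le(1-\rho_1)/k$. Then*

$$\Phi-7\theta^{-2}\le\mathcal J_\tau^\star\le\Phi.$$

*Every encoder with $|f|^2\equiv1/\tau$ and $\mathcal J(f,0)\ge\mathcal J^\star_\tau-\varepsilon$ satisfies*

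$$\operatorname{dist}^2(f)\le\frac{261\,(\varepsilon+7\theta^{-2})}{\theta^3(1-\lambda/\rho_k)}.$$

The affine probe $\mathbf B^{-1/2}\mathbf O^\top(f-v)$ recovers $Z$ with total squared error at most $\operatorname{dist}^2(f)/\rho_k$. For fixed $\rho_1,\rho_k,\lambda$ and $\varepsilon$, the average error per factor is therefore $O(1/k)$. The scale of the temperature is natural: $\mathcal J_\tau^\star\le2/\tau$, so a value of order $k$ requires $\tau=O(1/k)$.

## 5 Proof of the Exact Limit via the Comparison Inequality

### 5.1 From the Softmax to Self-Couplings

The following is weak duality for entropic transport.

**Lemma 5.1.** $\mathcal J(f,b)\le\mathsf A_P(f)-\mathsf S(f)$.

*Proof.* Let $\pi$ be a self-coupling of finite information, with conditional laws $\pi_x$. For almost every $x$, the Gibbs variational inequality gives

$$\log\mathbb E_\mu e^{\langle f(x),f\rangle+b}\ge\mathbb E_{\pi_x}\big[\langle f(x),f\rangle+b\big]-D(\pi_x\|\mu).$$

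The average of the right side over $x$ is $\mathsf A_\pi(f)+\mathbb Eb-I(\pi)$. Substitute this in (8) and optimize over $\pi$. ∎

### 5.2 Flattening the Spectrum

Expand $f(z,n)=\sum_\alpha h_\alpha(z)f_\alpha(n)$. By the definition of $\lambda$,

$$\mathsf A_P(f)=\sum_\alpha\rho^\alpha\,\mathbb E\langle f_\alpha(N),f_\alpha(N')\rangle\le\sum_\alpha\rho^\alpha\big(|\mathbb Ef_\alpha|^2+\lambda\operatorname{Var}f_\alpha\big).\tag{10}$$

We may assume $\lambda<1$. Put $r=\rho_k\vee\lambda$, and obtain $\bar P$ from $P$ by lowering every $\rho_j>r$ to $r$.

Let $f$ be centered with covariance $\boldsymbol\Sigma$. Applying (10) to $\bar P$ gives $\mathsf A_{\bar P}(f)\le r\operatorname{tr}\boldsymbol\Sigma$. Lemma 2.3 gives $\mathsf S(f)\ge r\operatorname{tr}\boldsymbol\Sigma-k\phi(r)$. Hence $\mathsf C_k(\bar P)\le k\phi(r)$.

Now restore the correlations one at a time. Apply Theorem 3.3 at each step, placing all other coordinates in $W$. This yields

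$$\mathsf C_k(P)\le k\phi(r)+\sum_{j:\rho_j>r}\big(\phi(\rho_j)-\phi(r)\big)=\sum_{j=1}^k\phi(\rho_j\vee\lambda).$$

Together with Lemma 5.1, this proves (9).

### 5.3 Achievability and Sharpness of the Threshold

Let $\widetilde Z$ be a square-integrable function of $X$ with values in $\mathbb R^k$, and use $f^\star(\widetilde Z)$ and $b^\star(\widetilde Z)$. By (1), the score equals $\log\mathsf m_\rho(\widetilde Z,\widetilde Z')$ up to a function of the first view. That function cancels in (8), so the value is

$$\mathbb E\log\mathsf m_\rho(\widetilde Z,\widetilde Z')-\mathbb E_X\log\mathbb E_{X^-}\mathsf m_\rho(\widetilde Z,\widetilde Z^-).\tag{11}$$

For $\widetilde Z=Z$ this equals $\Phi$, which is optimal by (9) when $\lambda\le\rho_k$.

Suppose $\lambda>\rho_k$. By approximation there is a bounded $h$, with mean zero and variance one, such that $\lambda'=\mathbb E[h(N)h(N')]>\rho_k$. Set

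$$\widetilde Z_k=\sqrt{1-\varepsilon^2}\,Z_k+\varepsilon h(N)$$

and leave the other coordinates unchanged. The first term in (11) becomes $\Phi+\beta_k\varepsilon^2(\lambda'-\rho_k)$.

The Mehler kernel has the semigroup property $\mathbb E\,\mathsf m_r(\varepsilon x+\sqrt{1-\varepsilon^2}\,\xi,y)=\mathsf m_{\varepsilon r}(x,y)$. By Jensen's inequality, the subtracted term in (11) is therefore at most

$$\log\mathbb E\,\mathsf m_{\varepsilon^2\rho_k}\big(h(N),h(N^-)\big)=O(\varepsilon^4).$$

Here we used $\mathbb Eh=0$ and the expansion $\mathsf m_t(x,y)=1+txy+O(t^2)$, which is uniform on bounded sets. The value exceeds $\Phi$ for small $\varepsilon$. This completes the proof of Theorem 4.1. ∎

## 6 Identifiability: Proof of Theorem 4.3

Let $P^0_\rho$ be the model in which $N$ and $N'$ are independent. For an encoder $F$ of any dimension, define its *deficit*

$$\Delta_\rho(F)=\mathsf S(F)-\mathsf A_{P_\rho^0}(F)+\sum_j\phi(\rho_j).$$

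By (1), every self-coupling satisfies

$$I(\pi)=D(\pi\|P^0_\rho)+\sum_j\phi(\rho_j)+(\mathbb E_\pi-\mathbb E_{P^0_\rho})[Z^\top\mathbf BZ'].\tag{12}$$

Consequently,

$$\Delta_\rho(F)=\sup_\pi\Big\{(\mathbb E_\pi-\mathbb E_{P_\rho^0})\big[\langle F(X),F(X')\rangle-Z^\top\mathbf BZ'\big]-D(\pi\|P_\rho^0)\Big\}.\tag{13}$$

Let $e(f)$ be the squared $L^2$ distance from $f$ to the affine functions of $z$. We also use

$$\mathbf M=\operatorname{diag}(M_j),\qquad M_j=\beta_j(1-\rho_j)=\frac{\rho_j}{1+\rho_j}.$$

These numbers satisfy $M_j\le\frac12$ and $\rho_k\le M_j/M_1\le1$.

### 6.1 Removing the Remainder

Put $\Theta(f)=\sum_\alpha\rho^\alpha\operatorname{Var}f_\alpha$. Then (10) reads $\mathsf A_P(f)\le\mathsf A_{P_\rho^0}(f)+\lambda\Theta(f)$.

Consider an auxiliary remainder in which $N'=N$ with probability $\rho_k$, and $N'$ is an independent copy otherwise. Its alignment is exactly $\mathsf A_{P^0_\rho}(f)+\rho_k\Theta(f)$. By (9), its capacity is at most $\Phi$. Hence $\rho_k\Theta(f)\le\Delta_\rho(f)$.

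Returning to $P$, Lemma 5.1 gives

$$\Phi-\mathcal J(f,b)\ge\Delta_\rho(f)-\lambda\Theta(f)\ge(1-\lambda/\rho_k)\,\Delta_\rho(f).\tag{14}$$

### 6.2 Controlling the Nonlinear Part

**Lemma 6.1.** *For $f\in L^2(\mu;\mathbb R^k)$, we have $\Delta_\rho(f)\ge\theta^2e(f)/16$.*

*Proof. Step 1: conditioning on a shared state.* Put $q=\rho_k/4$ and $a_j=(1-\rho_j)/(1-q)$. The subscript $q$ will denote the flat spectrum $(q,\dots,q)$. With one state $U\sim\gamma_k$, apply to both views the map

$$z_j\mapsto\sqrt{a_j}\,z_j+\sqrt{1-a_j}\,U_j.$$

It sends $\gamma_k\otimes P_q^0$ to $P^0_\rho$. Let $f_u$ be the composition of $f$ with this map at $U=u$.

The map turns $Z^\top\mathbf BZ'$ into $Z^\top\mathbf MZ'/(1-q)$, plus terms that involve $U$ and at most one view. Those terms have the same mean under every conditional self-coupling. For such a coupling $\Pi$ of finite information, set

$$\Lambda(\Pi)=(\mathbb E_\Pi-\mathbb E_{\gamma_k\otimes P_q^0})\Big[\langle f_U(X),f_U(X')\rangle-\frac{Z^\top\mathbf MZ'}{1-q}\Big].$$

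Use the output of $\Pi$ in (13). Data processing gives $\Delta_\rho(f)\ge\Lambda(\Pi)-D(\Pi\|\gamma_k\otimes P^0_q)$. The number $t=q/((1+q)M_1)$ lies in $(0,1]$, so

$$t\,\Delta_\rho(f)\ge t\,\Lambda(\Pi)-D(\Pi\|\gamma_k\otimes P^0_q).\tag{15}$$

Define the $2k$-dimensional encoder

$$F_u=\Big(\sqrt t\,f_u,\ \sqrt{\beta(q)}\,(\mathbf I-\mathbf M/M_1)^{1/2}z\Big).$$

Since $t/(1-q)=\beta(q)/M_1$, the conditional form of (12) shows that the right side of (15) equals

$$\mathbb E_\Pi\langle F_U(X),F_U(X')\rangle-I(\Pi)-\mathbb E\,\mathsf A_{P_q^0}(F_U)+k\phi(q).$$

Lemma 2.2 now yields

$$t\,\Delta_\rho(f)\ge\mathbb E\,\Delta_q(F_U).\tag{16}$$

*Step 2: the flat spectrum.* Fix $u$ and center $F_u$, which does not change its deficit. Work in the finite-dimensional subspace of $L^2(\mu)$ spanned by $z_1,\dots,z_k$ and the centered coordinates of $f_u$.

Let $\mathbf P$ be the orthogonal projection onto the span of the $z_j$. Let $\mathbf Q$ be an orthogonal projection of rank $k$ whose range contains the centered coordinates of $f_u$. Put

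$$\delta=\operatorname{tr}\mathbf P(\mathbf I-\mathbf Q)=\tfrac12\|\mathbf P-\mathbf Q\|_F^2.$$

The operator $\mathbf K=\sum_iF_{u,i}\otimes F_{u,i}$ has the same nonzero eigenvalues as $\operatorname{Cov}F_u$. The two blocks of $F_u$ split it as $\mathbf K=t\mathbf G+\mathbf L$, where

$$\mathbf{QG}=\mathbf G,\qquad\operatorname{tr}\mathbf G(\mathbf I-\mathbf P)=e(f_u),\qquad0\preceq\mathbf L\preceq\beta(q)(1-\rho_k)\mathbf P.$$

It follows that

$$\operatorname{tr}\mathbf K(\mathbf Q-\mathbf P)\ge t\,e(f_u)-\beta(q)(1-\rho_k)\delta.$$

The Hermite expansion also gives

$$\mathsf A_{P_q^0}(F_u)\le q\operatorname{tr}(\mathbf{KP})+q^2t\,e(f_u).$$

Take $\mathbf T=(1-2q)\,q\mathbf P+2q\cdot q\mathbf Q$. Because $\phi(r)-r^2/2$ is convex, $\operatorname{tr}\phi$ is 1-strongly convex in the Frobenius norm. Hence

$$\operatorname{tr}\phi(\mathbf T)\le k\phi(q)-2q^3(1-2q)\delta.$$

Lemma 2.3 and (4) give $\mathsf S(F_u)\ge\operatorname{tr}(\mathbf{KT})-\operatorname{tr}\phi(\mathbf T)$. Combining this with the last three displays,

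$$\Delta_q(F_u)\ge q^2t\,e(f_u)+2q^3\delta\Big(1-2q-\frac{1-4q}{1-q^2}\Big)\ge q^2t\,e(f_u).\tag{17}$$

*Step 3: averaging over the state.* The part $f-\mathbb E[f\mid Z]$ contributes its full squared norm to $\mathbb E\,e(f_U)$.

Consider a Hermite component of $\mathbb E[f\mid Z]$ with index $\alpha$. By (2), its energy is distributed over indices $l$ in the variable $z$, according to independent laws $l_j\sim\operatorname{Bin}(\alpha_j,a_j)$. Distinct components remain orthogonal. If $\sum_j\alpha_j\ge2$, then $\sum_jl_j\ge2$ with probability at least $\min_ja_j^2\ge(1-\rho_1)^2$.

Thus $\mathbb E\,e(f_U)\ge(1-\rho_1)^2e(f)$. Together with (16) and (17), this proves the lemma. ∎

### 6.3 Controlling the Linear Part

Center $f$, and put $\mathbf V=\mathbb E[f(X)Z^\top]$ and $\mathbf H=\mathbf V^\top\mathbf V$. Since $\operatorname{Cov}f\succeq\mathbf{VV}^\top$, Lemma 2.3 gives $\mathsf S(f)\ge\operatorname{tr}\psi(\mathbf H)$. We also have

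$$\mathsf A_{P^0_\rho}(f)\le\operatorname{tr}\big(\mathbf H\operatorname{diag}(\rho)\big)+e(f).$$

Apply the identity in (4) to $\mathbf H$ and $\operatorname{diag}(\rho)$, and use Lemma 2.4 on each term. This gives

$$\Delta_\rho(f)+e(f)\ge\frac\theta{16}\,\|\mathbf H^{1/2}-\mathbf B^{1/2}\|_F^2.$$

Write $\mathbf V=\mathbf{OH}^{1/2}$ with $\mathbf O$ orthogonal. By Lemma 6.1 and $\theta\le\frac14$,

$$\operatorname{dist}^2(f)\le e(f)+\|\mathbf H^{1/2}-\mathbf B^{1/2}\|_F^2\le\Big(\frac{16}{\theta^2}+\frac{16}\theta+\frac{256}{\theta^3}\Big)\Delta_\rho(f)\le\frac{261}{\theta^3}\Delta_\rho(f).$$

Theorem 4.3 now follows from (14). ∎

## 7 Achievable Scheme on the Sphere: Proof of Theorem 4.4

The upper bound follows from Theorem 4.1. The distance bound follows from Theorem 4.3 once the lower bound is known. It remains to construct an encoder. We move the latents onto an ellipsoid on which the missing bias is constant.

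**Construction.** Let $m=k-1$. In this section $Z$, $\mathbf B$, $\mathbf M$ and $\mathsf m_\rho$ refer to the first $m$ factors. Write $Z=R\omega$ in polar coordinates, and put $\bar R=\mathbb ER$. Define

$$\zeta=\frac{m\,\omega^\top\mathbf M\omega}{\operatorname{tr}\mathbf M},\qquad\widetilde Z=\bar R\,\zeta^{-1/2}\omega,\qquad g=\mathbf B^{1/2}\widetilde Z.$$

Then $\widetilde Z^\top\mathbf M\widetilde Z=\bar R^2\operatorname{tr}\mathbf M/m$ is a constant, at most $m/2$. Hence $|g|^2\le m/(2(1-\rho_1))\le1/(2\tau)$. Our encoder is

$$f=(g,\ell),\qquad\ell=\sqrt{1/\tau-|g|^2}.$$

On the sphere, the score is $-\frac12|f-f'|^2$ up to a constant. On the ellipsoid, (1) shows that $-\frac12|g-g'|^2$ is $\log\mathsf m_\rho(\widetilde Z,\widetilde Z')$ up to a constant. Dropping $\ell$ from the distances to negatives can only increase the partition function. With $w(x)=\log\mathbb E\,\mathsf m_\rho(x,\widetilde Z)$, we obtain

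$$\mathcal J(f,0)\ge\mathbb E\log\mathsf m_\rho(\widetilde Z,\widetilde Z')-\mathbb E\,w(\widetilde Z)-\tfrac12\mathbb E(\ell-\ell')^2.\tag{18}$$

**Size of the displacement.** We have $\mathbb E\zeta=1$ and $\zeta\ge\rho_k$. The fourth moments of the uniform law on the sphere give

$$\mathbb E\zeta^2=\frac m{m+2}\Big(1+\frac{2\operatorname{tr}\mathbf M^2}{(\operatorname{tr}\mathbf M)^2}\Big)\le1+\frac2{m\rho_k}.$$

Therefore $m\,\mathbb E[(\zeta-1)^2/\zeta]\le2/\rho_k^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}R\le1$. Since $\bar R^2\le m$ and $(\zeta^{-1/2}-1)^2\le(\zeta-1)^2/\zeta$,

$$\mathbb E|\widetilde Z-Z|^2=\operatorname{Var}R+\bar R^2\,\mathbb E(\zeta^{-1/2}-1)^2\le3/\rho_k^2.\tag{19}$$

**The positive pairs.** Put $c_j=\mathbb E[\widetilde Z_jZ_j]$. The Hermite expansion gives $\mathbb E[\widetilde Z_j\widetilde Z_j']\ge\rho_jc_j^2$. Also, $\mathbb E\widetilde Z_j^2-c_j^2\le\mathbb E(\widetilde Z_j-Z_j)^2$. By (1) and (19),

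$$\mathbb E\log\mathsf m_\rho(\widetilde Z,\widetilde Z')\ge\Phi-\phi(\rho_k)-3\beta_1/\rho_k^2.$$

**The partition function.** By (1), $\mathbb E_{\gamma_m}e^w=1$ and $w(x)+\beta_1|x|^2/2$ is convex. The vector $\widehat Z=\zeta^{-1/2}Z$ satisfies $\mathbb E[\widehat Z\mid\omega]=\widetilde Z$ and $\mathbb E|\widehat Z-\widetilde Z|^2\le1/\rho_k$. Jensen's inequality and the Gibbs inequality give

$$\mathbb E\,w(\widetilde Z)\le\mathbb E\,w(\widehat Z)+\frac{\beta_1}{2\rho_k}\le D\big(\operatorname{law}(\widehat Z)\,\|\,\gamma_m\big)+\frac{\beta_1}{2\rho_k}.$$

The direction of $\widehat Z$ is uniform, and its radius is a chi variable scaled by $\zeta^{-1/2}$. The divergence therefore equals

$$\frac m2\,\mathbb E\big[\zeta^{-1}-1+\log\zeta\big]\le\frac m2\,\mathbb E\frac{(\zeta-1)^2}\zeta\le\frac1{\rho_k^2}.$$

**The last coordinate.** The Hermite expansion gives $\operatorname{Cov}(\ell,\ell')\ge0$. Since $|g|^2\le1/(2\tau)$, $\ell$ is a 1-Lipschitz function of $|g|$. By the Poincaré inequality and (19),

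$$\tfrac12\mathbb E(\ell-\ell')^2\le\operatorname{Var}|g|\le2\operatorname{Var}|\mathbf B^{1/2}Z|+2\beta_1\mathbb E|\widetilde Z-Z|^2\le8\beta_1/\rho_k^2.$$

Substitute these estimates in (18), and use $\phi(\rho_k)\le\beta_1/2$ and $\beta_1\le1/(2(1-\rho_1))$. We conclude that

$$\mathcal J(f,0)\ge\Phi-\frac{12\beta_1+1}{\rho_k^2}\ge\Phi-\frac7{\theta^2}.\qquad∎$$

## 8 Separate Encoders

Suppose the score in (8) is replaced by $\langle f(X),g(X')\rangle$, with two unrelated encoders. Then Corollary 4.2 fails. The construction uses the familiar fact that points in convex position allow sharp predictions at low rank; see, for example, [18].

**Proposition 8.1.** *Fix $d$, and let $(X,X')\sim G_{(r,\dots,r)}$ in dimension $d$. As $r\to1$, separate encoders into $\mathbb R^2$ attain the value $(1-o(1))\,d\,\phi(r)$. A shared encoder into $\mathbb R^2$ attains at most $2\phi(r)$.*

*Proof.* The second claim follows from Corollary 4.2, or from the bound $\mathcal J\le I(X;X')$ when $d=1$.

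For the first claim, put $\sigma=\sqrt{1-r^2}$, so that $\phi(r)=\log(1/\sigma)$. Fix $\eta\in(0,1)$. Cut each axis into $n=\lceil\sigma^{\eta-1}\rceil$ intervals of equal Gaussian mass. Let $g$ map the resulting $L=n^d$ boxes to $L$ equally spaced unit vectors in the plane.

Call $x$ *safe* if every coordinate of $rx$ is at distance at least $\sigma^{1-\eta/2}$ from every cut. The probability of being unsafe is $O(dn\sigma^{1-\eta/2})=o(1)$. Set $f(x)=L^3g(rx)$ for safe $x$, and $f(x)=0$ otherwise. Unsafe points contribute zero to the objective.

Given a safe $x$, the second view leaves the box of $rx$ with probability at most $\delta=2d\,e^{-\sigma^{-\eta}/2}$. The mean positive score is thus at least $L^3(1-2\delta)$. Since $1-\cos(2\pi/L)\ge8/L^2$, the partition function is at most

$$e^{L^3}\big(1+Le^{-8L}\big)/L\le2e^{L^3}/L.$$

Each safe point therefore contributes at least $\log(L/2)-2L^3\delta$. Finally, $L^3\delta\to0$, $\log L\ge(1-\eta)\,d\,\phi(r)$, and $\eta$ is arbitrary. ∎

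## 9 Conclusion

For Gaussian latents, the best shared $k$-dimensional encoder keeps the $k$ most predictable factors and represents them linearly. With an arbitrary independent remainder, this encoder stays optimal exactly up to the threshold $\lambda=\rho_k$. Below the threshold it is unique and stable, and the stability carries over to the cosine loss.

These results concern the population objective with infinitely many negatives. They do not address finite batches or training dynamics, and we have not optimized the constants in Theorems 4.3 and 4.4.

## Appendix A: Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 2.2

Choose a countable dense subset of $L^2(\mu;\mathbb R^m)$. For each of its elements, choose a maximizing sequence of self-couplings of finite information. Enumerate all these couplings as $(\pi_n)$. By (3),

$$\mathsf S(g)=\sup_n\{\mathsf A_{\pi_n}(g)-I(\pi_n)\}\qquad\text{for every }g.$$

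Let $n(u)$ be the first index that is within $\varepsilon$ of this supremum for $g=F_u$. It is measurable in $u$. Since $\mathsf S\ge0$, we have $I(\pi_{n(u)})\le\|F_u\|^2+\varepsilon$, which is integrable. The law $\Pi=\gamma_l(du)\,\pi_{n(u)}(dx,dx')$ is a conditional self-coupling, and its value is at least $\mathbb E\,\mathsf S(F_U)-\varepsilon$. ∎

### A.2 Proof of Lemma 2.3

Both sides are continuous in $L^2$, so we may assume that $F=f(X)$ takes finitely many values. A self-coupling of $F$ lifts to a self-coupling of $X$ with the same information: draw $X$ and $X'$ independently given their respective values. It therefore suffices to bound $s(1)$, where

$$s(t)=\max_\pi\{t\,\mathbb E_\pi\langle F,F'\rangle-I(\pi)\}$$

and $\pi$ ranges over self-couplings of $F$.

By strict concavity the maximizer is unique, and hence symmetric. The Lagrange conditions give it the Sinkhorn form $\pi_t(x,x')=w(x)w(x')e^{t\langle x,x'\rangle}$. We have $s(0)=0$ and $s'(t)=\operatorname{tr}\mathbf C$, where $\mathbf C=\mathbb E_{\pi_t}[FF'^\top]$.

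Let $Y=\sqrt t\,(F+F')+\xi$, with independent standard Gaussian noise $\xi$. The terms in $\langle x,x'\rangle$ cancel in the joint density of $(F,F',Y)$. Thus $F$ and $F'$ are independent and identically distributed given $Y$, and

$$\mathbf C=\operatorname{Cov}\big(\mathbb E[F\mid Y]\big).$$

Put $\mathbf H=\boldsymbol\Sigma+\mathbf C\succeq0$. Then $\mathbb E[FY^\top]=\sqrt t\,\mathbf H$ and $\operatorname{Cov}Y=\mathbf I+2t\mathbf H$. Comparing the conditional mean with the best linear predictor gives $\mathbf C\succeq t\mathbf H^2(\mathbf I+2t\mathbf H)^{-1}$. Equivalently,

$$\boldsymbol\Sigma\preceq\chi(\mathbf H),\qquad\chi(x)=\frac{x(1+tx)}{1+2tx}.$$

The function $\chi$ is strictly increasing on $[0,\infty)$. If $r=\psi'(t\sigma)$, then $t\sigma=r/(1-r^2)$, and substitution gives $\chi(\sigma(1+r))=\sigma$.

Let $\sigma_i$ be the ordered eigenvalues of $\boldsymbol\Sigma$. By Weyl's monotonicity principle, the $i$-th eigenvalue of $\mathbf H$ is at least $\sigma_i(1+\psi'(t\sigma_i))$. Hence $s'(t)\ge\sum_i\sigma_i\psi'(t\sigma_i)$. Integrating over $[0,1]$ gives $s(1)\ge\sum_i\psi(\sigma_i)$. ∎

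### A.3 Proof of Lemma 2.4

Write $\beta=\beta(r)$. Since $\phi''(x)\le(1-|x|)^{-2}$, testing the supremum that defines $\psi$ at $r+\delta$, with $|\delta|\le(1-r)/2$, gives

$$\psi(s)-sr+\phi(r)\ge(s-\beta)\delta-\frac{2\delta^2}{(1-r)^2}.$$

Choose

$$\delta=\eta\,\frac{\sqrt s-\sqrt\beta}{\sqrt s+\sqrt\beta},\qquad\eta=\frac{\beta(1-r)^2}4\le\frac{1-r}8.$$

Then $(s-\beta)\delta=\eta(\sqrt s-\sqrt\beta)^2$ and $\delta^2\le\eta^2(\sqrt s-\sqrt\beta)^2/\beta$. The right side is therefore at least $\frac\eta2(\sqrt s-\sqrt\beta)^2$. Finally, $\eta/2\ge r(1-r)/16$. ∎
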